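# The Region Size at Which Gaussian Free Energies Become Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the pairwise normalizability threshold, every fractional Bethe free energy of a Gaussian model is unbounded from below, and convexification destroys its useful local minimum. We determine how large the regions of a Kikuchi approximation must be to repair this. For models with $N$ variables, degree at most $K$ and condition number at most $\kappa$, the answer is $N^{\gamma+o(1)}$ with an explicit exponent $\gamma(K,\kappa)$. Above this size, every such model has a convex free energy that gives the log partition function and the variances with arbitrarily small error per variable. Below it, on random regular models with random signs, every region-based free energy is unbounded, whatever its counting numbers. The exponent rises from 0 at the pairwise normalizability threshold to 1 at the point where the Bethe local minimum disappears. The proof also determines, within a factor $\pi/2$, the correlation value of every polynomial level of the Sherali–Adams hierarchy on random regular 2XOR.

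## 1 Introduction

Variational methods approximate the marginals of a graphical model by minimizing a free energy over locally consistent beliefs. The Bethe approximation uses beliefs on nodes and edges, and Kikuchi approximations use larger regions (e.g., Yedidia et al., 2005). For discrete models, the entropy terms can be reweighted so that the free energy is convex and yields a finite upper bound on the log partition function (e.g., Wainwright et al., 2003; Globerson and Jaakkola, 2007).

Gaussian models behave differently. Welling and Teh (2001) observed that their Bethe free energy can be unbounded from below. Cseke and Heskes (2008, 2011) showed that, apart from a critical case, the fractional Bethe free energies are bounded exactly when the model is pairwise normalizable in the sense of Malioutov et al. (2006). They also found that a useful local minimum can survive beyond this threshold, and that convexification removes it. The stationary points of the Gaussian Bethe free energy have since been analyzed in detail by Watanabe (2026).

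These results concern regions of two nodes. At the other extreme, a single region containing all $N$ nodes gives a convex, bounded and exact free energy. We ask where the transition occurs. Covariances in a sparse, well-conditioned model decay exponentially, so one might expect regions of constant size to suffice. We show that the required size is $N^{\gamma+o(1)}$, where

$$\gamma(K,\kappa)=\max\left\{0,\ \frac{\log(K-1)-2\log z}{\log(K-1)+2\log z}\right\},\qquad z=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1}$$

At this size the best convex free energy passes from unbounded to asymptotically exact.

The closest earlier results come from combinatorial optimization. Charikar et al. (2009) proved that $N^{c}$ levels of the Sherali–Adams hierarchy fail on sparse random graphs, for a small $c>0$. O'Donnell and Schramm (2019) showed that positive semidefiniteness on polynomially large subsets does capture spectral information, and Hopkins et al. (2020) and Kothari and Lin (2026) extended their method. At fixed degree, these upper and lower bounds leave a constant factor in the exponent undetermined. Blekherman et al. (2020) studied locally positive semidefinite matrices without an underlying graph and constructed them from restricted isometries. Our main technical step is an estimate of restricted isometry type for walks that are longer than the diameter of the graph.

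## 2 Background

Let $p(x)=Z^{-1}\exp\{h^Tx-\frac12x^TJx\}$, with $J$ positive definite. The graph of the model joins $i\ne j$ when $J_{ij}\ne0$. We assume that its degrees are at most $K\ge3$ and write $q=K-1$. The means decouple from the covariances in all the free energies below and are exact at the optimum. We therefore take $h=0$, so that $-\log Z=\frac12\log\det(J/2\pi)$.

Let $\mathcal R$ be a family of node sets, called regions, that covers all nodes and edges, and let $c_S$ be arbitrary real counting numbers. In terms of moment parameters, the region-based free energy is

$$F(\Sigma)=\tfrac12\operatorname{Tr}(J\Sigma)-\tfrac12\sum_{S\in\mathcal R}c_S\log\det(2\pi e\,\Sigma_S). \tag{2}$$

Its domain consists of the symmetric $\Sigma$ whose principal submatrices $\Sigma_S$, $S\in\mathcal R$, are positive definite. The *region size* is $\max_S|S|$. Fractional Bethe free energies have region size 2.

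A convex example is the conditional entropy decomposition (Globerson and Jaakkola, 2007; see also Vecchia, 1988). Order the nodes, give each node $i$ a set $\mathrm{Pa}(i)$ of earlier nodes as parents, and put

$$F_{CE}(\Sigma)=\tfrac12\operatorname{Tr}(J\Sigma)-\tfrac12\sum_i\log\Big(2\pi e\min_{w} w^T\Sigma w\Big), \tag{3}$$

where the $i$-th minimum is over vectors supported on $\{i\}\cup\mathrm{Pa}(i)$ with $i$-th entry 1. This has the form (2), and it is convex because each minimum is concave in $\Sigma$. The chain rule for entropy gives $F_{CE}(J^{-1})\le-\log Z$. We give $F_{CE}$ region size $k$ by including all other sets of at most $k$ nodes as regions with counting number zero.

We call a symmetric matrix *$k$-locally positive* if all its principal submatrices of order at most $k$ are positive semidefinite. Let $\mathcal W_k$ be the cone of sums of matrices $vv^T$, where $v$ has at most $k$ non-zero entries. These are the matrices of *factor width* at most $k$ (Boman et al., 2005). The following facts are immediate.

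- **(W1)** If $X$ is $k$-locally positive and $M\in\mathcal W_k$, then $\operatorname{Tr}(MX)\ge0$.
- **(W2)** If $M$ is symmetric with absolute row sums at most $b$, then $M+bI\in\mathcal W_2$.
- **(W3)** If $B$ has at most $c$ non-zero entries per row, then $B^T\mathcal W_kB\subset\mathcal W_{ck}$.

All *walks* in this paper are non-backtracking, and the length of a walk is its number of edges. A *trail* is a walk that repeats no edge. For a graph $H$, the matrix $A_d(H)$ counts the walks of length $d$ between pairs of nodes. Given edge signs $\sigma$, let $\sigma_P$ be the product of the signs along a walk $P$, and let $A_d^\sigma(H)$ be the signed count. With $Q=\operatorname{diag}(\deg-1)$, one has $(A_1^\sigma)^2=A_2^\sigma+Q+I$ and $A_1^\sigma A_d^\sigma=A_{d+1}^\sigma+QA_{d-1}^\sigma$ for $d\ge2$. These recurrences give a truncated form of the Ihara–Bass identity,

$$(I-tA_1^\sigma+t^2Q)\sum_{d=0}^Dt^dA_d^\sigma=(1-t^2)I-t^{D+1}A_{D+1}^\sigma+t^{D+2}QA_D^\sigma . \tag{4}$$

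On a $K$-regular graph they give $A_j^\sigma=p_j(A_1^\sigma)$, where, in terms of Chebyshev polynomials,

$$p_j(2\sqrt q\,y)=q^{j/2}\big(2T_j(y)+(1-1/q)U_{j-2}(y)\big). \tag{5}$$

The bracket is a non-negative combination of the $T_i$ with $i\le j$ and $i\equiv j \pmod 2$. Its coefficients sum to at most $j+1$.

We use three published results.

**(R1)** Let $Y_i$ be independent positive semidefinite matrices of order at most $N$, with $\|Y_i\|\le b$. Then $\|\sum Y_i\|\le C(\|\mathbb E\sum Y_i\|+b\log N)$ with probability at least $1-N^{-5}$, where $C$ is an absolute constant (Tropp, 2012).

**(R2)** Let $\mathcal C$ be a convex cone of symmetric elements in a real unital algebra with involution. Suppose that $\mathcal C$ contains $I$, is closed under $M\mapsto B^TMB$, and contains $M+cI$ for each symmetric $M$ and large $c$. Call a Hilbert space representation admissible if it maps $\mathcal C$ to positive semidefinite operators. If a symmetric $M$ is positive semidefinite in every admissible representation, then $M+\tau I\in\mathcal C$ for all $\tau>0$. This is the standard consequence of the Hahn–Banach theorem and the GNS construction (e.g., Ozawa, 2013).

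**(R3)** Let $G$ be a uniformly random $K$-regular graph with independent uniform edge signs $\sigma$. With high probability, all non-trivial eigenvalues of $A_1(G)$ (Friedman, 2008) and all eigenvalues of $A_1^\sigma(G)$ (Mohanty et al., 2020) have modulus at most $2\sqrt q+o(1)$.

## 3 Main results

We first show that regions of size $N^{\gamma+\epsilon}$ suffice (Lemmas 1 and 2). We then construct an obstruction to smaller regions (Lemmas 3–5) and combine the two in the Theorem. The obstruction takes the following form.

**Property 1.** *Suppose that $X$ is $k$-locally positive and $\operatorname{Tr}(JX)<0$. Then every free energy (2) of region size at most $k$ is unbounded from below. If it is convex, it has no stationary point.*

*Proof:* Choose $\epsilon>0$ with $\operatorname{Tr}J(X+\epsilon I)<0$. Along $\Sigma=\tau(X+\epsilon I)$, the first term of (2) decreases linearly in $\tau$ and the second is $O(\log\tau)$. A stationary point of a convex function would be a global minimum. ∎

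**Large regions suffice.** We need two ways of reducing factor width. The first is Maurey's sampling argument, which plays the role of the spiders of O'Donnell and Schramm (2019). The second is a random paving in the style of Bourgain and Tzafriri (1991).

**Property 2.** *Let $M$ be a symmetric matrix of order $N$.*

(1) *If its absolute row sums are at most $b$, then $M^2+\frac{b^2}{k-1}I\in\mathcal W_k$ for $k\ge2$.*

(2) *If $\|M\|\le1$, $N$ is large and $\log^2N\le k\le N$, then $M+C\sqrt{N/k}\,(\log N)\,I\in\mathcal W_k$.*

*Proof: Statement (1):* For a non-zero row $y$ of $M$, draw $k$ independent indices $j$ with probabilities $|y_j|/\|y\|_1$. Let $\hat y$ be the average of the corresponding coordinate vectors, each multiplied by $\|y\|_1\operatorname{sign}(y_j)$. Then

$$\mathbb E\,\hat y\hat y^T=(1-1/k)\,yy^T+(\|y\|_1/k)\operatorname{diag}|y|\in\mathcal W_k .$$

Sum over the rows.

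*Statement (2):* Put $m=\lceil8N/k\rceil$. The entries of modulus above $m^{-1/2}$ have absolute row sums at most $\sqrt m$, so (W2) handles them. The remaining matrix $M'$ has norm at most $1+\sqrt m$ and rows of Euclidean norm at most 1.

Take two independent uniform assignments of the nodes to $m$ classes, with coordinate projections $D_a$ and $D_b'$. With high probability every class has at most $k/2$ nodes. By (R1), $\|D_aM'\|^2=O(\log N)$, and every column of $D_aM'$ has squared norm $O(m^{-1}\log N)$. Applying (R1) to these columns gives $\|D_aM'D_b'\|\le\tau=O(m^{-1/2}\log N)$ for all $a,b$.

The symmetric part of $D_aM'D_b'$ is supported on at most $k$ nodes. It becomes positive semidefinite when $\tau$ is added to the diagonal on those nodes. These symmetric parts sum to $M'$, and each node is used at most $2m$ times. Hence $M'+2m\tau I\in\mathcal W_k$. ∎

**Lemma 1.** *Fix $K$, $\kappa>1$ and $\epsilon>0$. For large $N$, every $J$ of degree at most $K$ and condition number at most $\kappa$ belongs to $\mathcal W_k$, where $k=\lfloor N^{\gamma+\epsilon}\rfloor$.*

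*Proof:* After increasing $\kappa$ and decreasing $\epsilon$ if necessary, we may assume $z<\sqrt q$ and $\gamma+\epsilon<1$. Scale $J$ so that $J=\xi I-Y$, with $\|Y\|\le1$ and $\xi=(\kappa+1)/(\kappa-1)=(z+z^{-1})/2$. Define

$$E_j(y)=\frac{T_j(y)-T_j(\xi)}{T_j'(\xi)}+\xi-y .$$

For even $j$, we have $T_j'(y)\le T_j'(\xi)$ when $y\le\xi$, and the reverse inequality when $y\ge\xi$. Thus $E_j\ge0$ on the real line, so $E_j$ is a sum of squares of polynomials. From $T_{2j}=2T_j^2-1$ we get $E_{2j}=E_j+2(T_j-T_j(\xi))^2/T_{2j}'(\xi)$.

Choose $m=2^aj_0$, with $j_0$ even and bounded in terms of $\epsilon$, such that $N\le(\sqrt q\,z)^m\le N^{1+\epsilon}$. Then

$$J=E_{j_0}(Y)+\sum_{j=j_0,2j_0,\dots,m/2}\frac{2\,(T_j(Y)-T_j(\xi)I)^2}{T_{2j}'(\xi)}-\frac{T_m(Y)}{T_m'(\xi)}+\frac{T_m(\xi)}{T_m'(\xi)}I. \tag{6}$$

We use $z^j/2\le T_j(\xi)\le z^j$ and $z^{j-1}\le T_j'(\xi)\le j^2z^{j-1}$. The first term of (6) has bounded factor width, and the last is at least $I/(2m^2)$.

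A row of $T_j(Y)$ has norm at most 1 and at most $3q^j$ non-zero entries. Hence $T_j(Y)-T_j(\xi)I$ has absolute row sums at most $3q^{j/2}$. By Property 2, the two middle terms enter $\mathcal W_k$ once we add a multiple of $I$ of order

$$\frac{m(\sqrt q/z)^m}{k}+\frac{\sqrt{N/k}\,\log N}{z^m}.$$

By (1), $(\sqrt q/z)^m\le N^{\gamma(1+\epsilon)}$ and $z^{2m}\ge N^{1-\gamma}$. The required multiple is therefore $N^{-\Omega(1)}$, which the last term of (6) supplies. ∎

The same region size also makes a convex free energy accurate.

**Lemma 2.** *Fix $K$, $\kappa>1$ and $\epsilon,\zeta\in(0,1)$. Every graph of degree at most $K$ has an ordering and parent sets of bounded size with the following property. For large $N$ and every $J$ supported on this graph with condition number at most $\kappa$, the free energy (3) with region size $N^{\gamma+\epsilon}$ satisfies $F_{CE}\ge-\log Z-\zeta N$.*

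*Proof:* Scale $J$ so that $J=I-Y$ with $\|Y\|\le(\kappa-1)/(\kappa+1)$. By Lemma 1 and the continuity of $\gamma$, there is a constant $\rho<1$ such that $\rho I\pm Y$ have factor width at most $N^{\gamma+\epsilon/2}$.

Choose $a$ with $\rho^{a+1}/(1-\rho)\le\zeta/8$. Color the nodes with at most $3q^a$ colors so that nodes of equal color are more than $a$ apart, and order them by color. The parents of $i$ are the nodes of smaller color within distance $b+1$, where $b=b(K,\rho,\zeta)$ is chosen below.

It suffices to prove the bound eventually along an arbitrary sequence of models with $N\to\infty$. Consider the algebra of matrix sequences with bounded entries and a bounded number of non-zero entries per row and column. Let $\mathcal C$ consist of the symmetric sequences that eventually lie in $\mathcal W_k$ with $k=O(N^{\gamma+\epsilon/2})$. By (W2) and (W3), (R2) applies. We have $\|Y\|\le\rho$ both for the matrices themselves and in every admissible representation, and the following computation holds in both settings.

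Let $\Pi_c$ project on color $c$, and put

$$Q_c=\sum_{c'\ge c}\Pi_{c'},\qquad C_c=\sum_{j\ge0}Q_c(Q_cYQ_c)^j,$$

$$S_c=\Pi_cC_c\Pi_c,\qquad B_c=\Pi_cC_cJ=\Pi_c+\Pi_cC_cJ(I-Q_c).$$

Here $C_c$ inverts $Q_cJQ_c$ on the range of $Q_c$, and $S_c\succeq\Pi_c/2$. The Schur complement formula reads $C_c-C_{c+1}=C_cS_c^{-1}C_c$, with $S_c$ inverted on the range of $\Pi_c$. Summing over $c$ and multiplying by $J$ on both sides gives

$$J=\sum_cB_c^TS_c^{-1}B_c .$$

For the matrices themselves, this block triangular factorization shows that $\det J=\prod_c\det S_c^{-1}$.

Let $\Delta_c$ be $S_c$ with the series truncated after $j=a$. It comes from a diagonal matrix, because of the coloring, and $(1-\zeta/4)S_c\preceq\Delta_c\preceq(1+\zeta/4)S_c$. Let $\tilde B_c$ be the last expression for $B_c$ with the series truncated after $j=b$. For large $b$,

$$M:=\sum_c\tilde B_c^T\Delta_c^{-1}\tilde B_c\preceq(1+\zeta/2)J$$

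in every admissible representation. Since $J\succeq(1-\rho)I$ there, (R2) gives $(1+\zeta)J-M\in\mathcal C$.

Now $M=\sum_id_iw_iw_i^T$, where the rows $w_i$ of the $\tilde B_c$ are feasible in (3) and $\sum_i\log d_i\ge\log\det J-\zeta N/4$. Apply $\log v\le\alpha v-1-\log\alpha$ with $v=w_i^T\Sigma w_i$ and $\alpha=d_i/(1+\zeta)$. This yields

$$F_{CE}(\Sigma)\ge\tfrac12\operatorname{Tr}\Big[\Big(J-\frac{M}{1+\zeta}\Big)\Sigma\Big]+\tfrac12\sum_i\log\frac{d_i}{2\pi(1+\zeta)} .$$

The trace is non-negative by (W1), and the last term is at least $-\log Z-\zeta N$. ∎

**Small regions fail.** Let $G$ be a uniformly random $K$-regular graph with independent uniform signs $\sigma$. Fix

$$0<\theta<\tfrac12,\qquad t=q^{-\theta},\qquad 0<\beta_0<\frac{\theta}{1-\theta}.$$

We will construct an $N^{\beta_0}$-locally positive matrix close to $\sum_{d\le D}t^dA_d^\sigma$. For each sparse test vector, the walks inside a suitable small subgraph will contribute a positive amount, and all other walks will cancel.

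Write $\lg$ for the logarithm to base $q$. Choose $\beta$ and $\Delta$ with $\beta_0<\beta<\theta/(1-\theta)$ and $\max\{1,\beta/\theta\}<\Delta<1/(1-\theta)$. Put $\eta=\min\{\theta\Delta-\beta,\ 1-(1-\theta)\Delta\}$, so that $0<2\eta<1-\beta$. Define

$$L=\Big\lceil\frac{\beta_0}{\beta}\lg N\Big\rceil,\quad k=\lceil q^{\beta L}\rceil,\quad D=\lfloor\Delta L\rfloor,\quad \ell=\Big\lfloor\frac{\eta L}{100}\Big\rfloor,\quad s=kq^{5\ell},\quad \nu_d=q^{2\ell}\sqrt{s\,q^{d-L}} .$$

Then $k\ge N^{\beta_0}$, $q^L=o(N)$ and $s\le q^{L-100\ell}$. For $d\le D+1\le 2L$,

$$s\,t^D,\quad t^dq^{d-L},\quad t^d\nu_d\ =\ O(q^{-90\ell}). \tag{7}$$

The third bound follows from the first two, since $t^d\nu_d$ increases with $d$. Below, $\Lambda$ denotes a factor $L^{O(1)}$ and $\lesssim$ hides a factor $N^{o(1)}$. All estimates are uniform once the parameters above are fixed.

**Property 3.** *With high probability, deleting $o(N)$ edges from $G$ leaves a graph $G'$ such that:*

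(G1) *all cycles are longer than $L$;*

(G2) *for $j\le L$ and any node sets $A,B$ of size at most $a$, the walks of length $j$ from $A$ to $B$ cover $O(L^2(a+a^2q^{j-L}))$ edges;*

(G3) *the entries of $A_d(G')$ are at most $\Lambda(1+q^{d-L})$;*

(G4) *$\|A_j(G')x\|\lesssim q^{j/2}\|x\|$ whenever $j\le\ell$ and $x$ has at most $2s$ non-zero entries.*

*Proof:* We use the configuration model, which is simple with probability bounded away from zero (Bollobás, 1980). The expected number of edges on cycles of length at most $L$ is $O(q^L)$. Deleting them gives (G1).

For (G2), number the half-edges at each node cyclically. A *request* consists of a first half-edge at $A$, a sequence of $j-1$ turns in $\{1,\dots,q\}$, and a last half-edge at $B$. It is *met* if the walk specified by the first half-edge and the turns is a trail that arrives through the last half-edge. There are at most $a^2K^2q^{j-1}$ requests. Call a family of met requests irredundant if each of its trails has an edge that the others do not use.

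Fix $m$ requests with $2mj\le N$, and reveal the pairing along their walks in turn. If they form an irredundant family, each walk reveals a new pair. At the last step where it does so, the partner half-edge is prescribed: it is found by following the remaining turns backwards from the last half-edge, through pairs already revealed. Summing over the position of this step, each walk succeeds with conditional probability at most $j/N$.

An irredundant family of size $m$ thus exists with probability at most $(e\mu/m)^m$, where $\mu=ja^2K^2q^{j-1}/N$. For $m=\lceil e^2\mu+5a\log N\rceil$ this is at most $N^{-5a}$, which permits a union bound over $A,B,a,j$. A minimal family covering all the edges in question is irredundant, so there are $O(mj)$ such edges. This bound is trivial when $2mj>N$. Since walks of length at most $L$ in $G'$ are trails, (G2) follows.

For $d\le L$, the walks between two given nodes cover $O(L^2)$ edges. By (G1), each of them is determined by a bounded number of evenly spaced edges. This gives (G3) for $d\le L$. For larger $d$, choose the first $d-L$ edges freely.

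For (G4), we may take $x\ge0$ and replace $G'$ by $G$. By (R3) and (5), $A_j(G)$ has norm $\lesssim q^{j/2}$ on the vectors orthogonal to the constants. The constant component contributes at most $Kq^{j-1}\sqrt{2s/N}\,\|x\|\le\|x\|$. ∎

We fix such a $G'$. Cutting walks into boundedly many pieces, (G4) gives

$$\|A_j(H)\|\lesssim q^{j/2}\quad\text{for } j\le2L \text{ and every } H\subset G' \text{ with at most } s \text{ edges.} \tag{8}$$

The next lemma is the core of the argument. Roughly, it says that walks which spread out cannot merge again before a long stretch in which they do neither.

Fix step lengths $\ell_1,\dots,\ell_n\in[1,\ell]$ with $n=O(1)$, and let $d=1+\sum_i\ell_i$. The *chain* of a walk of length $d$ is the sequence $(e_0,\dots,e_n)$ of its directed edges at positions $1,1+\ell_1,\dots,d$. By (G1), the chain determines the walk. For a random chain, let $\pi_i$ be the law of $e_i$ and define the non-negative random variables

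$$h_i=-\lg\pi_i(e_i),\qquad f_i=-\lg\Pr(e_i\mid e_{i-1}),\qquad g_i=-\lg\Pr(e_{i-1}\mid e_i).$$

They satisfy $h_i-h_{i-1}=f_i-g_i$. Here $f_i$ measures spreading and $g_i$ measures merging.

**Lemma 3.** *Let $x,y\ge0$ be functions on directed edges with supports of size at most $k'\le2s$. Let $\Omega_1,\dots,\Omega_n$ be sets of at most $2s$ directed edges. For any random chain with $x(e_0)y(e_n)>0$, put*

$$V=x(e_0)\,y(e_n)\,q^{\,h_n+\sum_i\chi_ig_i},$$

*where $\chi_i=1$ if $e_i\in\Omega_i$ and $\chi_i=\frac12$ otherwise. There is a subgraph $U$ with $\lesssim k'q^\ell$ edges such that, with probability $1-o(1)$, one of the following holds:*

(A) *the walk lies in $U$, and $V\lesssim k'q^\ell\,\|x\|\|y\|$;*

(B) *$V\lesssim\nu_d\,\|x\|\|y\|$.*

*Proof:* If $\omega$ is a discrete random variable and $\psi\ge0$ has sum at most 1, then

$$\Pr(\omega)\ge\psi(\omega)/L \tag{9}$$

except with probability $1/L$. The same holds for conditional laws. We use (9) a bounded number of times and consider only chains that satisfy every instance.

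Taking $\psi$ proportional to $x^2$ and to $y^2$ gives $x(e_0)\lesssim q^{-h_0/2}\|x\|$ and $y(e_n)\lesssim q^{-h_n/2}\|y\|$. Since $h_n-h_0=\sum_i(f_i-g_i)$,

$$V\lesssim q^{\Phi/2}\|x\|\|y\|,\qquad \Phi=\sum_i\phi_i,\qquad \phi_i=f_i+(2\chi_i-1)g_i .$$

Uniform choices of $\psi$ give, up to additive errors $O(\lg L)$,

$$f_i,g_i\le\ell_i,\qquad h_0,h_n\le\lg k',\qquad h_i\le\lg s\ \text{ if } e_i\in\Omega_i .$$

By (G4), the sum of $\sqrt{\pi_{i-1}(e')\pi_i(e)}$ over pairs joined by step $i$ with $e\in\Omega_i$ is $\lesssim q^{\ell_i/2}$. Taking $\psi$ proportional to this function gives $f_i+g_i\le\ell_i+o(L)$ when $e_i\in\Omega_i$. Thus

$$\phi_i\le\ell_i+o(L)\quad\text{for all } i. \tag{10}$$

We claim that

$$i<j,\quad f_i>\sqrt L,\quad g_j>\sqrt L\quad\Longrightarrow\quad\lambda:=\ell_i+\dots+\ell_j\ge L-h_i . \tag{11}$$

Fix $i<j$. We may assume $\lambda<L$. Let $\mu^-(e)$ be the $\pi_{i-1}$-measure of the edges that can precede $e$ in step $i$. Let $\mu^+(e)$ be the $\pi_j$-measure of the edges reachable from $e$ by steps $i+1,\dots,j$. Put $\mu=\min(\mu^-,\mu^+)$.

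For $q^{\lambda-L}\le u\le1$, draw $O(L/u)$ samples from each of $\pi_{i-1}$ and $\pi_j$. With positive probability, every $e$ with $\mu(e)\ge u$ lies on a walk of length $\lambda+1$ from the first sample to the second. By (G2), there are at most $\Lambda/u$ such edges. Summing over dyadic $u$, the sum of $\mu(e)$ over the edges with $\mu(e)\ge q^{\lambda-L}$ is at most $\Lambda$. Hence (9) gives

$$\mu(e_i)<q^{\lambda-L}\quad\text{or}\quad\mu(e_i)\le\Lambda q^{-h_i}. \tag{12}$$

Next apply (9) conditionally on $e_i$. With $\psi=\pi_{i-1}/\mu^-(e_i)$ on the predecessors of $e_i$, it gives $\mu^-(e_i)\ge q^{g_i-h_{i-1}}/L=q^{f_i-h_i}/L$. By (G3), at most $\Lambda$ continuations of $e_i$ end in a given $e_j$. So (9) also gives the first inequality in

$$\frac{q^{-h_j}}{\Lambda\,\mu^+(e_i)}\le\Pr(e_{i+1},\dots,e_j\mid e_i)\le q^{h_i}\Pr(e_{j-1},e_j)=q^{h_i-h_j-g_j}.$$

Under the hypothesis of (11), we conclude that $\mu(e_i)\ge q^{\sqrt L-h_i}/\Lambda$. This excludes the second alternative in (12), and the first then gives $\lambda>L-h_i$. The claim is proved.

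*Case 1: no pair satisfies the hypothesis of (11).* Let $i$ be the first step with $f_i>\sqrt L$, or $i=n+1$ if there is none. Steps $j<i$ satisfy

$$h_j\le h_{j-1}+\sqrt L,\qquad f_j+g_j\le h_{j-1}-h_j+2\sqrt L.$$

Steps $j>i$ have $g_j\le\sqrt L$ and satisfy the same inequalities with $h_{j-1}$ and $h_j$ exchanged. Hence all $h_j\le\lg k'+O(\sqrt L)$, and $\Phi\le2\lg k'+2\ell+o(L)$. Let $U$ be the union of the walks of length at most $\ell+1$ that start with an edge having $\pi_j(e)\ge q^{-O(\sqrt L)}/k'$ for some $j$. Then (A) holds.

*Case 2: some pair does.* Choose it with $j-i$ minimal. The steps strictly between $i$ and $j$ have both $f$ and $g$ at most $\sqrt L$. They contribute $o(L)$ to $\Phi$, although by (11) their total length is at least $L-h_i-2\ell$. Also $h_{j-1}\ge h_i-o(L)$.

Let $c\ge j$ be the first index with $e_c\in\Omega_c$, or $c=n$ if there is none. Then $h_{c-1}\le h_c+g_c\le\lg s+\ell+o(L)$. For $j\le m<c$,

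$$\phi_m=f_m=g_m+h_m-h_{m-1}\le\ell_m+h_m-h_{m-1}+o(L).$$

Using (10) on the remaining steps,

$$\Phi\le d-(L-h_i-2\ell)+h_{c-1}-h_{j-1}+o(L)\le d-L+\lg s+3\ell+o(L),$$

which gives (B). ∎

Given a unit vector $x$ on the nodes, assign the weight $t^d|x_ux_v|$ to each walk from $u$ to $v$ of length $1\le d\le D$. Let $W_x(H)$ be the total weight of the walks in $H$.

**Lemma 4.** *For large $N$, the following statements hold, where $H$ ranges over the subgraphs of $G'$ with at most $s$ edges.*

(1) *The matrix $X_H=\sum_{d=0}^Dt^dA_d^\sigma(H)$ is positive definite for all signs $\sigma$.*

(2) *The walks in $H$ that are not trails have total weight $o(1)$.*

(3) *For every unit vector $x$ with at most $k$ non-zero entries, there is a subgraph $H_x$ with at most $kq^{2\ell}$ edges such that $W_x(H)-W_x(H_x)\lesssim q^{-90\ell}$ for all $H$.*

*Proof:* Take any family of walks of length $d$ in $H$ and unit vectors $x,y\ge0$. Let $\Gamma=\sum x_uy_v$, summed over the family, and suppose $\Gamma>0$. Choose a walk with probability $x_uy_v/\Gamma$. Regard $x$ and $y$ as functions of the first and last directed edge in $H$, with supports of size at most $k'\le2s$. Let every $\Omega_i$ consist of the directed edges of $H$.

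Applying (9) with $\psi=\pi_n(e_n)\prod_i\Pr(e_{i-1}\mid e_i)$ gives $\Gamma\le LV$ with probability $1-o(1)$. Lemma 3 therefore yields a dichotomy. Either $\Gamma\lesssim\nu_d$, or else $\Gamma\lesssim k'q^\ell$ and at least half of $\Gamma$ comes from walks in a subgraph with $\lesssim k'q^\ell$ edges.

*Statement (1):* The dichotomy gives $\|A_d^\sigma(H)\|\le\|A_d(H)\|\lesssim sq^\ell+\nu_d$. By (7), the last two terms of (4) have norm $o(1)$, and this remains true when $t$ is replaced by any $t'\in[0,t]$. The right side of (4) is thus invertible, so the symmetric matrix $\sum_{d\le D}t'^dA_d^\sigma(H)$ is never singular on this interval. It equals $I$ at $t'=0$, and so it stays positive definite.

*Statement (2):* Such a walk contains a closed subwalk of some length $c$ with $L<c\le d$. Bound the number of closed subwalks at a node by (G3), and the parts before and after by (8). The total weight is

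$$\lesssim\max_{c\le d\le D}t^dq^{(d-c)/2}q^{c-L}\le\max_{d\le D}t^dq^{d-L},$$

and (7) applies.

*Statement (3):* For each $d$, apply the dichotomy with both vectors equal to $|x|$ and $k'=Kk$. Discard the walks in the resulting subgraph and repeat. After $O(L)$ rounds, the remaining sum is $\lesssim\nu_d$. The union $H'$ of all subgraphs found has at most $kq^{2\ell}$ edges, and $W_x(H)-W_x(H')\lesssim q^{-90\ell}$ by (7). It remains to let $H_x$ maximize $W_x$ among the subgraphs with at most $kq^{2\ell}$ edges. ∎

The subgraph $H_x$ does not depend on the signs. We now use the signs to cancel the walks that leave it.

**Lemma 5.** *With high probability there is a $k$-locally positive matrix $X$ with the following entries, uniformly in $u,v$. If $G'$ has a walk $P$ of length $0\le d\le L/2$ from $u$ to $v$, then $X_{uv}=t^d\sigma_P+o(1)$. Otherwise $X_{uv}=o(1)$.*

*Proof:* Let $\mathcal N$ be an $N^{-2}$-net of the unit vectors with at most $k$ non-zero entries, with $|\mathcal N|\le N^{4k}$. For each $1\le d\le D$, fix step lengths as above.

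*Step 1: independent signs.* Let $\sigma',\varepsilon^0,\dots,\varepsilon^n$ be independent uniform signings. For a walk $P$ of length $d$ with chain $(e_i)$, let $c_P$ be $\prod_i\varepsilon^i(e_i)$ times the product of $\sigma'$ over the other positions of $P$. Put

$$Y_d(x)=\sum_{P\not\subset H_x}x_ux_v\,c_P ,$$

where $u,v$ are the ends of $P$. We show that

$$\mathbb E\max_{x\in\mathcal N}t^d|Y_d(x)|\lesssim q^{-90\ell}. \tag{13}$$

Split $Y_d(x)$ according to the first $i$ such that the part of $P$ up to and including $e_i$ is not contained in $H_x$, and fix this $i$. For $j\ge i$, let $v_j(e)$ be the sum of $x_u$ times the accumulated signs, over the initial parts ending in $e_j=e$, with the factor $\varepsilon^j(e)$ omitted. For $j>i$,

$$v_j(e)=\sum_{e'}\pm\,\varepsilon^{j-1}(e')\,v_{j-1}(e').$$

The sum runs over the predecessors of $e$ in step $j$, which are distinct as undirected edges by (G1). The signs $\pm$ and the vector $v_{j-1}$ are independent of $\varepsilon^{j-1}$. Define

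$$\Omega_j=\Big\{e:\ v_j(e)^2>8\log N\sum_{e'}v_{j-1}(e')^2\Big\}.$$

Condition on all signings except $\varepsilon^{j-1}$. By Hoeffding's inequality, each event $e\in\Omega_j$ has probability at most $2N^{-4}$. It shares variables with at most $2q^{2\ell}$ of these events. If $|\Omega_j|>kq^{3\ell}$, then $10k$ of the events with disjoint variables occur, which has probability at most $(2KN^{-3})^{10k}$. Thus, except with probability $N^{-15k}$, we have $|\Omega_j|\le kq^{3\ell}$ for all $x\in\mathcal N$ and all $i,j$. Since $|Y_d|\le N^4$, the exceptional event is negligible in (13).

Assume now that the sets $\Omega_j$ are small. Let $w_i(e)$ be the sum of $|x_u|$ over the initial parts ending in $e_i=e$. Its support has size at most $k'=2kq^{3\ell}$. By (8) and (G4), $\|w_i\|\lesssim q^{d_1/2}$, where $d_1$ is the position of $e_i$. For $j>i$, define

$$w_j(e)=\begin{cases}\sum_{e'}w_{j-1}(e'),&e\in\Omega_j,\\[2pt] \big(\sum_{e'}w_{j-1}(e')^2\big)^{1/2},&e\notin\Omega_j.\end{cases}$$

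By induction, $|v_n|\le\Lambda w_n$. With $y(e)=|x_{\mathrm{head}(e)}|$, our part of $Y_d(x)$ therefore has modulus at most $\Lambda\Gamma$, where $\Gamma=\sum_ew_n(e)y(e)$.

If $\Gamma>0$, generate a chain $(e_i,\dots,e_n)$ backwards. Choose $e_n$ with probability $w_n(e_n)y(e_n)/\Gamma$, and then $e_{j-1}$ with probability $(w_{j-1}(e_{j-1})/w_j(e_j))^{1/\chi_j}$. For the end functions $w_i$ and $y$, the quantity $V$ of Lemma 3 telescopes to $\Gamma$ on every chain. Since $\chi_j\le1$, each chain has probability at most $w_i(e_i)y(e_n)/\Gamma$.

If (B) holds for some chain, then $\Gamma\lesssim q^{d_1/2}\nu_{d-d_1+1}\lesssim\nu_d$. Otherwise (A) has probability at least $1/2$, so

$$\Gamma\le2\sum_{\text{chains in }U}w_i(e_i)\,y(e_n).$$

The full walks counted on the right are not contained in $H_x$. They do lie in the union $H$ of $U$ and the $\ell$-neighborhood of $H_x\cup\operatorname{supp}x$. This graph has $\lesssim kq^{4\ell}$ edges, hence at most $s$. Thus $t^d\Gamma\le2(W_x(H)-W_x(H_x))$. In both cases, (7) and Lemma 4(3) give (13).

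*Step 2: the actual signs.* We use the random coloring argument of decoupling theory (e.g., de la Peña and Giné, 1999). Independently give each edge color $i\in\{0,\dots,n\}$ with probability $L^{-2}$ each, and color $*$ otherwise. Let $\varepsilon^i$ agree with $\sigma$ on color $i$, let $\sigma'$ agree with $\sigma$ on color $*$, and fill in all other values with fresh signs. These signings have the joint law used in Step 1.

We have $\mathbb E[c_P\mid\sigma]=\omega_P\sigma_P$. Here $\omega_P$ is the probability that each $e_i$ has color $i$ and that every edge occurring an odd number of times in the other positions has color $*$. All trails of length $d$ have the same value

$$\omega_d=L^{-2(n+1)}\big(1-(n+1)L^{-2}\big)^{d-n-1}\ge1/\Lambda,$$

and every walk of length $d$ has $0\le\omega_P\le L^{-2(n+1)}\le2\omega_d$. Define a symmetric matrix $\tilde X$ by

$$x^T\tilde Xx=\|x\|^2+\sum_{d=1}^Dt^d\sum_{P\text{ of length }d}\frac{\omega_P}{\omega_d}\,\sigma_P\,x_ux_v .$$

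By (G1), two nodes are joined by at most one walk of length at most $L/2$, and it is a trail. By (G3) and (7), longer walks contribute $o(1)$ to each entry. So $\tilde X$ has the required entries.

For $x\in\mathcal N$, Lemma 4(2) gives

$$x^T\tilde Xx=x^TX_{H_x}x+o(1)+\sum_d\frac{t^d}{\omega_d}\,\mathbb E[Y_d(x)\mid\sigma].$$

The first term is positive by Lemma 4(1). By (13) and the inequalities of Jensen and Markov, the last is $o(1)$ uniformly on $\mathcal N$ with high probability. Since $\|\tilde X\|=O(N)$, the bound $x^T\tilde Xx\ge-o(1)$ extends to all unit vectors with at most $k$ non-zero entries. Take $X=\tilde X+o(1)I$. ∎

We can now locate the threshold.

**Theorem.** *Fix $K\ge3$, $\kappa>1$ and $\epsilon>0$, and let $\gamma=\gamma(K,\kappa)$ be given by (1).*

(1) *For large $N$, every Gaussian model of degree at most $K$ and condition number at most $\kappa$ has a convex free energy $F$ of region size at most $N^{\gamma+\epsilon}$ with*

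$$-\log Z-\epsilon N\le\inf F\le-\log Z .$$

*Every $\Sigma$ with $F(\Sigma)\le-\log Z$, and in particular any minimizer, satisfies*

$$\frac1N\sum_i\big|\Sigma_{ii}-[J^{-1}]_{ii}\big|\le\epsilon\,\|J^{-1}\| .$$

(2) *Suppose $\gamma>0$, and put $r=\frac{\kappa-1}{\kappa+1}\cdot\frac1{2\sqrt{K-1}}$. Let $J=I+R$, where $R$ has independent uniform entries $\pm r$ on the edges of a random $K$-regular graph. With high probability, $J$ is positive definite with condition number at most $\kappa+o(1)$, and every free energy (2) of region size at most $N^{\gamma-\epsilon}$ is unbounded from below. The convex ones have no stationary point. The regions and counting numbers may depend on $J$.*

*Proof: Statement (1):* Assume $\epsilon<1$ and scale $J$ so that $\|J^{-1}\|=1$. Choose $0<\tau\le\epsilon/2$ so small that $\kappa'=(\kappa+\tau)/(1-\tau)$ has $\gamma(K,\kappa')\le\gamma+\epsilon/2$. Take $F=F_{CE}$ from Lemma 2, with parameters $\kappa'$, $\epsilon/2$ and $\zeta=\tau\epsilon/4$. This gives the bounds on $\inf F$.

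Let $E$ be diagonal with entries $\pm1$. Lemma 2 applies to $J+\tau E$ with the same parent sets. If $F(\Sigma)\le-\log Z$, then

$$\tfrac12\log\det(J+\tau E)-\zeta N\le\tfrac12\log\det J+\tfrac\tau2\operatorname{Tr}(E\Sigma).$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, it follows that $\operatorname{Tr}E(J^{-1}-\Sigma)\le(\tau+2\zeta/\tau)N\le\epsilon N$. Maximize over $E$.

*Statement (2):* Write $J=I-rA$ with $A=A_1^\sigma(G)$. The spectral assertions follow from (R3). We may assume $\epsilon<\gamma$. We have $1/r=\sqrt q\,(z+z^{-1})$ and $\gamma=\theta_*/(1-\theta_*)$, where $\theta_*=\frac12-\lg z$. Put $\beta_0=\gamma-\epsilon/2$, and choose $\theta<\theta_*$ with $\beta_0<\theta/(1-\theta)$. Then $\sqrt q\,t>z$. Let $X$ be the matrix of Lemma 5.

By (5), $p_j(1/r)\le(j+1)(\sqrt q\,z)^j$. We can therefore fix an odd $j$ with $p_j(1/r)<Kq^{j-1}t^j$. Since $p_j$ is a non-negative combination of rescaled odd Chebyshev polynomials and $1/r>2\sqrt q$, the difference $p_j(1/r)-p_j(y)$ has the sign of $1-ry$ for all real $y$. Hence there are real polynomials $a_1,a_2$ with

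$$p_j(1/r)-p_j(y)=(1-ry)\big(a_1(y)^2+a_2(y)^2\big).$$

Put $X'=a_1(A)Xa_1(A)+a_2(A)Xa_2(A)$. The matrices $a_i(A)$ have boundedly many non-zero entries per row, so $X'$ is $N^{\gamma-\epsilon}$-locally positive. All but $o(N)$ walks of length $j$ in $G$ lie in $G'$, and the entries of $X$ are bounded. Therefore

$$\operatorname{Tr}(JX')=\operatorname{Tr}\big[X\big(p_j(1/r)I-A_j^\sigma(G)\big)\big]=N\big(p_j(1/r)-Kq^{j-1}t^j+o(1)\big)<0 .$$

Property 1 completes the proof. ∎

Together with (W1) and Lemma 1, this shows that the largest factor width of a matrix with degree at most $K$ and condition number at most $\kappa$ is $N^{\gamma+o(1)}$. There is also a consequence for binary models. Level $k$ of the Sherali–Adams hierarchy consists of the consistent families of distributions of spins $s_u=\pm1$ on all sets of at most $k$ nodes.

**Corollary.** *Fix $0<\gamma<1$, and put $k=\lfloor N^\gamma\rfloor$, $\theta=\gamma/(1+\gamma)$ and $\varrho=(q^\theta+q^{1-\theta})/K$. On a randomly signed random $K$-regular graph, with high probability:*

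(1) *the maximum edge average of $\sigma_{uv}X_{uv}$, over $k$-locally positive $X$ with unit diagonal, is $\varrho+o(1)$;*

(2) *the maximum edge average of $\sigma_{uv}\mathbb E[s_us_v]$ at level $k$ of the Sherali–Adams hierarchy lies between $\frac2\pi\arcsin\varrho-o(1)$ and $\varrho+o(1)$.*

*Proof:* The coupling with exponent $\gamma$ is $r=1/(K\varrho)$. For any smaller $r$, Lemma 1 and (R3) give $I-rA\in\mathcal W_k$. By (W1), both maxima are at most $1/(rK)$.

For slightly larger $r$, consider the matrix $X'$ above. Its entries are bounded. All but $o(N)$ neighborhoods of fixed radius are trees contained in $G'$. Hence there are constants $a,b$ with $X'_{uu}=a+o(1)$ and $\sigma_{uv}X'_{uv}=b+o(1)$ at all but $o(N)$ nodes and edges. We have $|b|\le a$ and $a-rKb<0$, so $a>0$ and $b/a>1/(rK)$. Adding $o(1)I$ and rescaling to unit diagonal proves (1).

On each set of $k$ nodes, take the signs of a centered Gaussian vector with the corresponding covariance submatrix. These distributions are consistent, and a correlation $c$ becomes $\frac2\pi\arcsin c$. This proves (2). ∎

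**Example.** Consider the $K$-regular model of Cseke and Heskes (2008), now on a random graph with random signs. It is pairwise normalizable for $r<1/K$. After the edge covariances are eliminated, the Bethe free energy depends on $R$ only through $|R|$, so their calculation gives a local minimum for $1/K<r<1/(2\sqrt{K-1})$. This is exactly the range covered by statement (2) of the Theorem.

At that local minimum, the beliefs are those of the infinite tree, with edge correlations of modulus $c=1/(\sqrt q\,z)$. The Neumann series for $J^{-1}$ shows that its variances are asymptotically exact at almost all nodes. In terms of $c$, the exponent is the solution of

$$(K-1)\,c^{\,1+\gamma}=1 .$$

The value $\gamma=0$ is the pairwise normalizability threshold, and $\gamma=1$ is where the local minimum disappears. For $K=4$:

| $r$ | 0.25 | 0.26 | 0.27 | 0.28 | 0.288 | $\to1/(2\sqrt3)$ |
|---|---|---|---|---|---|---|
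| $\gamma$ | 0 | 0.083 | 0.195 | 0.377 | 0.778 | $\to1$ |

At $r=0.27$, the coupling in their first figure, regions of two nodes give asymptotically exact variances at a local minimum. A bounded free energy needs regions of about $N^{0.195}$ nodes. ∎

## 4 Conclusions and future research

Pairwise normalizability is the endpoint of a continuous family of boundedness thresholds, indexed by the exponent of the region size. Below the exponent $\gamma(K,\kappa)$, no choice of regions or counting numbers gives a bounded free energy on random regular models. Above it, a convex free energy is accurate for every model of the same degree and condition number.

The positive result identifies a threshold and is not a fast algorithm, since Gaussian marginals can be computed exactly in cubic time. The practical conclusion comes from the negative result. On these models, a variational method of the form (2) with small regions has to work with local minima of an unbounded, non-convex function.

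Three questions remain. The lower bound uses random signs, and we have not proved it for equal weights on a random regular graph. The exact Sherali–Adams value within the interval in the Corollary is unknown. Finally, the Example suggests that on randomly signed random covers of a general model, $1+\gamma$ is the power $p$ at which the non-backtracking matrix weighted by $|c_{ij}|^p$ has spectral radius one, where the $c_{ij}$ are the Bethe correlations.

## References

- G. Blekherman, S. S. Dey, M. Molinaro and S. Sun (2020). Sparse PSD approximation of the PSD cone. arXiv:2002.02988.
- B. Bollobás (1980). A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*
- E. Boman, D. Chen, O. Parekh and S. Toledo (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.*
- J. Bourgain and L. Tzafriri (1991). On a problem of Kadison and Singer. *J. Reine Angew. Math.*
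- M. Charikar, K. Makarychev and Y. Makarychev (2009). Integrality gaps for Sherali–Adams relaxations. *STOC*.
- B. Cseke and T. Heskes (2008). Bounds on the Bethe free energy for Gaussian networks. *UAI*; arXiv:1206.3243.
- B. Cseke and T. Heskes (2011). Properties of Bethe free energies and message passing in Gaussian models. *JAIR*; arXiv:1401.3877.
- V. de la Peña and E. Giné (1999). *Decoupling: From Dependence to Independence*. Springer.
- J. Friedman (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*
- A. Globerson and T. Jaakkola (2007). Approximate inference using conditional entropy decompositions. *AISTATS*.
- S. Hopkins, T. Schramm and L. Trevisan (2020). Subexponential LPs approximate Max-Cut. *FOCS*; arXiv:1911.10304.
- P. Kothari and A. Lin (2026). An approximate Cauchy–Schwarz inequality and improved bounds for Sherali–Adams refutation of semirandom CSPs. arXiv:2608.18048.
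- D. Malioutov, J. Johnson and A. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *JMLR*.
- S. Mohanty, R. O'Donnell and P. Paredes (2020). Explicit near-Ramanujan graphs of every degree. *STOC*.
- R. O'Donnell and T. Schramm (2019). Sherali–Adams strikes back. *CCC*; arXiv:1812.09967.
- N. Ozawa (2013). About the Connes embedding conjecture: algebraic approaches. *Japan. J. Math.*
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- A. Vecchia (1988). Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B*.
- M. Wainwright, T. Jaakkola and A. Willsky (2003). Tree-reweighted belief propagation algorithms and approximate ML estimation by pseudo-moment matching. *AISTATS*.
- Y. Watanabe (2026). Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381.
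- M. Welling and Y. W. Teh (2001). Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*.
- J. Yedidia, W. Freeman and Y. Weiss (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*.
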